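# Recovering Edges from Noisy Fourier Samples with Wide Shallow INRs: Modified versus Standard Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**—Implicit neural representations (INRs) describe an image as a network of its spatial coordinates. To prove a sampling theorem for a single ReLU unit, Najaf and Ongie introduced a modified weight decay that charges each unit the norm of its Fourier samples. We ask whether this modification changes the rate at which images with edges are recovered from noisy samples. We consider globally optimized INRs in dimension $d\ge2$, with integer Fourier features of fixed bandwidth $K_0$ and one hidden layer having more units than there are samples. The images are piecewise smooth with $C^\alpha$ edges, $1\le\alpha\le K_0+1$. When the sampling cutoff and regularization parameter are chosen from the noise level $\sigma$, the low-pass part of the INR trained with modified weight decay is minimax optimal up to logarithms if $\alpha\le d-1$. If $\alpha>d-1$, its squared error is $O(\sigma^{1+c})$ for some $c>0$. With standard weight decay, the worst-case error is larger by a power of $1/\sigma$, for every cutoff and regularization parameter. For volumes with $C^2$ interfaces, the error exponents are $1$ and at most $8/13$.

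## I. Introduction

Anatomical images consist largely of smooth regions separated by edges, and magnetic resonance imaging observes them through finitely many noisy Fourier coefficients. The minimax rates for estimating such images are classical [3]. Methods that approach these rates, such as curvelets [4] and bandelets [5], use elongated elements that follow the edges.

An implicit neural representation (INR) instead fits a network of the spatial coordinates to the measurements. With a Fourier features layer [6] and one hidden ReLU layer, the network is a linear combination of rectified trigonometric polynomials. Najaf and Ongie [1] showed that one such unit is recovered exactly from low-pass samples. They later treated positive combinations of units for a restricted set of features [2]. Their theorem for one unit uses a *modified weight decay*, adopted for the sake of the proof. They also observed that this penalty reconstructs phantoms, including a discontinuous one, more accurately than standard weight decay. Their guarantees, however, cover only noiseless samples of finite INRs, which are continuous.

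This raises a question: does the modification change the *rate* at which an image with edges is recovered from noisy samples? We show that it does.

Earlier work gives near-minimax rates for shallow networks with weight decay on their own variation space [7], and shows that unit-dependent weights enlarge that space [8], [9]. Those results concern ridge units, which cannot localize along an interior curved edge. Deep parallel networks with weight decay are nearly optimal on Besov classes [10]. Deep networks with a constrained number of parameters are nearly optimal for singularities on hypersurfaces [11]. Closest to our construction is the work of Erb, Hangelbroek and Ron [12], who obtained curvelet approximation rates with anisotropic Gaussians.

Our starting point is that the units of a shallow INR include thin curved bumps. Modified weight decay prices each bump by the standard deviation of its response to noise, and this makes edges cheap. We prove minimax optimality up to logarithms for $C^\alpha$ edges with $1\le\alpha\le\min(d-1,K_0+1)$, using a tuning independent of $\alpha$. For $d-1<\alpha\le K_0+1$, we use translation invariance to improve on the usual slow rate of the lasso, although we do not reach the minimax rate. These bounds concern the low-pass part of the network. A very small additional standard penalty extends the minimax bound to the whole network at a larger cutoff. Finally, we prove that wide networks with standard weight decay are polynomially worse under every tuning. To our knowledge, this is the first minimax guarantee for images with edges obtained from a shallow network with a weight decay penalty and no upper limit on its width.

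## II. Problem Formulation

Fix $d\ge2$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal T_L$ be the space of real trigonometric polynomials with frequencies $\|k\|_\infty\le L$, and let $P_L$ be the orthogonal projection onto it. The sampling set is $\Omega=\{k\in\mathbb Z^d:\|k\|_\infty\le K\}$. We write $P=P_K$ and $\mathcal F_\Omega f=(\hat f[k])_{k\in\Omega}$.

We observe $y=\mathcal F_\Omega(f+\zeta)$, where $\zeta\in\mathcal T_K$ has independent $\mathcal N(0,\sigma^2)$ coordinates in an orthonormal basis. For $\lambda>0$, the training objective of [1] is
$$
\mathcal J(\theta)=\tfrac12\|\mathcal F_\Omega f_\theta-y\|_2^2+\lambda R(\theta)
=\tfrac12\|P(f_\theta-f)-\zeta\|^2+\lambda R(\theta). \tag{1}
$$

### A. INR Architecture and Regularizers

Fix $K_0\ge1$. The Fourier features $\gamma$ form an orthonormal basis of $\mathcal T_{K_0}$. We therefore identify an inner weight vector $w$ with $\tau=w^\top\gamma\in\mathcal T_{K_0}$, so that $\|w\|_2=\|\tau\|$. The network and its penalty are
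$$
f_\theta=\sum_{i=1}^W a_i[\tau_i]_+,\qquad R(\theta)=\frac12\sum_{i=1}^W\big(a_i^2+\eta(\tau_i)^2\big).
$$
Standard and modified weight decay correspond to
$$
\eta_{\rm std}(\tau)=\|\tau\|,\qquad \eta_{\rm mod}(\tau)=\|P[\tau]_+\|\le\eta_{\rm std}(\tau).
$$
Throughout, we assume $W>|\Omega|$.

With $\eta_{\rm mod}$, the infimum of (1) need not be attained. For example, take $y=(1,\dots,1)$ and $\lambda<\|y\|_2$. Since $R(\theta)\ge\|\mathcal F_\Omega f_\theta\|_2$, the infimum is approached by one unit concentrating at the origin. Attaining it would require a nonzero unit whose samples are all equal, which is impossible. We therefore work with *near-minimizers*, meaning parameters with $\mathcal J(\theta)\le\inf\mathcal J+\lambda^2$.

### B. Image Model

For $\alpha\ge1$ put $m=\lceil\alpha\rceil-1$. The space $C^\alpha$ consists of functions with bounded derivatives up to order $m$, those of order $m$ being Hölder of exponent $\alpha-m$. Write $x=(x',x_d)$ and $N=2d+2$, and fix $A\ge1$.

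A *patch* is a function that, after a translation and a permutation of coordinates, has the form
$$
h(x)\,1\{x_d>\phi(x')\},\qquad x\in[-\tfrac12,\tfrac12)^d .
$$
Here $h$ is supported in $[-\frac14,\frac14]^d$ and has continuous derivatives up to order $N$ bounded by $A$. Also, $|\phi|\le\frac13$ and $\|\phi\|_{C^\alpha}\le A$.

The class $\mathcal E^\alpha$ consists of sums of at most $A$ patches. By a partition of unity, any finite sum of smooth functions multiplied by indicators of domains with $C^1\cap C^\alpha$ boundary belongs to $\mathcal E^\alpha$ for large $A$.

Constants $c,C>0$ may depend on $d,K_0,\alpha,A$, but never on $K,W,\sigma,\lambda$. Every $f\in\mathcal E^\alpha$ satisfies $\|f(\cdot+z)-f\|^2\le C|z|$. Averaging over coordinate shifts of length at most $1/L$ gives
$$
\|(I-P_L)f\|^2\le C/L. \tag{2}
$$

## III. Theory

We first pass to measures and bound the response of the units to noise. We then construct cheap representations of edges and prove the two main theorems.

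### A. Passing to Measures

For a finite signed measure $\mu$ on $\mathcal T_{K_0}$ with finite first moment, put
$$
f_\mu=\int[\tau]_+\,d\mu(\tau),\qquad \|\mu\|_\eta=\int\eta\,d|\mu|.
$$
We abbreviate the two costs as $\|\mu\|_{\rm std}$ and $\|\mu\|_{\rm mod}$. The following lemma is a form of the usual convexification [1], [13].

**Lemma 1.** *Let $\eta$ be a nonzero nonnegative combination of $\eta_{\rm std}$ and $\eta_{\rm mod}$. Every $\theta$ gives a measure $\mu_\theta$ with $f_{\mu_\theta}=f_\theta$ and $\|\mu_\theta\|_\eta\le R(\theta)$. Every $\mu$ gives a $\theta$ with $Pf_\theta=Pf_\mu$ and $R(\theta)=\|\mu\|_\eta$.*

*Proof.* For the first claim, place mass $a_i$ at $\tau_i$.

For the second, the vector $(Pf_\mu,\|\mu\|_\eta)\in\mathbb R^{|\Omega|+1}$ is an integral of vectors $(\pm P[\tau]_+,\eta(\tau))$ against $|\mu|$. An integral of an $\mathbb R^n$-valued function against a positive measure is a nonnegative combination of at most $n$ of its values [14]. This gives at most $|\Omega|+1$ units. Discard those with $\eta=0$, which vanish, and rescale the others so that $|a_i|=\eta(\tau_i)$. ∎

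Write $e=\|P(f_\theta-f)\|$. Expanding the square in (1) gives the basic inequality familiar from the lasso [15]: for every near-minimizer $\theta$ and every $\mu$,
$$
\tfrac12e^2+\lambda R(\theta)\le\tfrac12\|P(f_\mu-f)\|^2+\lambda\|\mu\|_\eta+\langle\zeta,f_\theta-f_\mu\rangle+\lambda^2. \tag{3}
$$

### B. Spectra of Units and Their Response to Noise

Put $s=(d+3)/2$ and $\|v\|_*=\sup_{\|\tau\|\le1}|\langle v,[\tau]_+\rangle|$, so that $|\langle v,f_\mu\rangle|\le\|v\|_*\|\mu\|_{\rm std}$. Part (b) of the next lemma adapts a kernel argument of Bach [16] to the torus.

**Lemma 2.**

*(a) On every circle parallel to a coordinate axis, each weak derivative $\partial_j[\tau]_+=1_{\{\tau>0\}}\partial_j\tau$ has total variation at most $C\|\tau\|$. Moreover,*
$$\|(I-P_L)[\tau]_+\|\le CL^{-3/2}\|\tau\|.$$

*(b) Every real trigonometric polynomial $g$ equals $f_\mu$ for some $\mu$ with $\|\mu\|_{\rm std}\le C\|g\|_{H^s}$.*

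*Proof.* (a) On such a circle, $\tau$ vanishes identically or has at most $2K_0$ zeros. Its first and second derivatives are bounded by $C\|\tau\|$. This bounds the variation. The $n$th Fourier coefficient of $[\tau]_+$ along the circle is therefore at most $C\|\tau\|n^{-2}$ in modulus. Sum the squares over $|n|>L$, integrate over the circles, and add the $d$ directions.

(b) Let $\tau$ be an isotropic Gaussian element of $\mathcal T_{K_0}$ with $\mathbb E\|\tau\|^2=1$. It is a stationary field of unit variance. Its covariance $\psi(x)$ is the average of $e^{2\pi ik\cdot x}$ over $\|k\|_\infty\le K_0$. The arc-cosine formula [17] gives
$$
\Gamma(x):=\mathbb E\,[\tau(x)]_+[\tau(0)]_+=\frac{\sqrt{1-\psi^2}+(\pi-\arccos\psi)\psi}{2\pi}=\sum_{n\ge0}c_n\psi^n .
$$
Here $c_0,c_1>0$, and the second derivative in $\psi$ is $1/(2\pi\sqrt{1-\psi^2})$. Hence all $c_n\ge0$, and $c_{2n}\ge cn^{-5/2}$ for $n\ge1$.

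The coefficient $\widehat{\psi^n}[k]$ is the probability that a random walk with uniform steps in $\{-K_0,\dots,K_0\}^d$ is at $k$ at time $n$. By the local central limit theorem, it is at least $cn^{-d/2}$ when $n\ge C(1+|k|^2)$. Summing over such even $n$ gives
$$\hat\Gamma[k]\ge c(1+|k|)^{-d-3}.$$

Define $v$ by $\hat v=\hat g/\hat\Gamma$. Let $\mu$ have density $\langle v,[\tau]_+\rangle$ with respect to the law of $\tau$. Then $f_\mu=\Gamma*v=g$, and Cauchy–Schwarz gives
$$\|\mu\|_{\rm std}^2\le\mathbb E\langle v,[\tau]_+\rangle^2=\sum_k|\hat g[k]|^2/\hat\Gamma[k]\le C\|g\|_{H^s}^2.\qquad∎$$

Modified weight decay makes arbitrarily thin units inexpensive, so the noise must be controlled uniformly as units degenerate. This is part (iii) below.

**Lemma 3.** *Let $1\le L\le K$ and $T\ge\max(L,2)$. Put $\nu=C_1\sigma\sqrt{\log T}$, for a suitable $C_1=C_1(d,K_0)$. With probability at least $1-1/T$:*

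*(i) $\|P_L\zeta\|\le\nu L^{d/2}$;*

*(ii) $\|(I-P_L)\zeta\|_*\le\nu L^{-3/2}$;*

*(iii) $|\langle P_L\zeta,[\tau]_+\rangle|\le\nu\|P_L[\tau]_+\|$ for all $\tau\in\mathcal T_{K_0}$.*

*Proof.* Part (i) is Gaussian concentration.

For (ii), consider the Gaussian process $\langle(I-P_L)\zeta,[\tau]_+\rangle$ on the unit ball of $\mathcal T_{K_0}$. Its standard deviation is at most $C\sigma L^{-3/2}$ by Lemma 2(a). Its increments have standard deviation at most $\sigma\|\tau-\tau'\|$. Dudley's inequality bounds its expected supremum by
$$C\sigma\int_0^{CL^{-3/2}}\sqrt{\log(1+2/t)}\,dt\le C\sigma L^{-3/2}\sqrt{\log T}.$$
Gaussian concentration then gives (ii).

For (iii), let $\mathcal I(\tau,Q)=\int_Q[\tau]_+$ for boxes $Q\subset[0,1]^d$. We use three published facts:

- The volumes of the bounded fibers of a globally subanalytic set form a function definable in $\mathbb R_{\rm an,exp}$ [18].
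- This structure is o-minimal [19].
- Definable families of sets in an o-minimal structure have finite VC dimension [20].

The first fact applies to $\mathcal I$, which is the volume of $\{(x,t):x\in Q,\ 0\le t\le\tau(x)\}$. Consequently the sets
$$\{(Q,t):\mathcal I(\tau,Q)>t\,\mathcal I(\tau,[0,1]^d)\},$$
indexed by $\tau$, have VC dimension bounded in terms of $d$ and $K_0$.

Normalize each nonzero unit to a probability density $p=[\tau]_+/\int[\tau]_+$. Put $n=2L^{d+1}$, divide the torus into $n^d$ equal cubes, and let $t$ run over the multiples of $n^{-d-1}$ in $[0,1]$. By the Sauer–Shelah lemma, the densities fall into at most $n^C$ classes within which the mass of each cube varies by at most $n^{-d-1}$.

For $p,p'$ in one class and $\|k\|_\infty\le L$, we then have $|\hat p[k]-\hat p'[k]|\le CL/n$. Thus $\|P_L(p-p')\|\le CL^{-d/2}$. Since $\|P_Lp\|\ge\hat p[0]=1$, the unit vectors $P_Lp/\|P_Lp\|$ in one class also differ by at most $CL^{-d/2}$. A Gaussian union bound controls one representative of each class, and (i) controls the differences. Enlarging $C_1$ finishes the proof. ∎

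### C. Modified Weight Decay Makes Edges Cheap

We now expand an edge in bumps of thickness $\delta$ and length $\delta^{1/\alpha}$. The scaling is the one used for curvelets and bandelets [4], [5]. Building every piece from a single bump follows the idea in [12]. Put
$$\beta=\frac12-\frac{d-1}{2\alpha}.$$

**Lemma 4.** *Let $1\le\alpha\le K_0+1$ and $f\in\mathcal E^\alpha$. There are measures $\mu_0,\mu_1,\dots$, independent of $K$, with*
$$\|\mu_j\|_{\rm mod}\le C2^{-j\beta},\qquad\|\mu_j\|_{\rm std}\le C2^{j(d+1)}.$$
*The functions $g_J=\sum_{j\le J}f_{\mu_j}$ satisfy $\|f-g_J\|^2\le C2^{-J}$ and $\|g_J\|_{H^N}\le C2^{JN}$.*

*Proof.* It suffices to treat one patch.

*Step 1: algebraic coordinates.* Put $t_i=\tan\pi x_i$ and $\omega(x)=\prod_i\cos^{2K_0}\pi x_i$. If a polynomial $Q(t)$ has degree at most $2K_0$ in each variable, then $\tau=\omega Q\in\mathcal T_{K_0}$. Moreover, $[\tau]_+=\omega[Q]_+$ and
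$$\eta_{\rm mod}(\tau)\le\|[\tau]_+\|\le\|[Q]_+\|_{L^2(\mathbb R^d)}.$$
In these coordinates $f/\omega=\tilde h(t)1\{t_d>\tilde\phi(t')\}$. The function $\tilde h$ is supported in $[-1,1]^d$ with $N$ bounded derivatives, and $\|\tilde\phi\|_{C^\alpha}\le C$.

*Step 2: one curved bump.* Call $G:\mathbb R^d\to\mathbb R$ a *profile* if it is supported in $\{|u|\le C\}$ and has continuous derivatives up to order $N$ bounded by $C$. Then $G=B*G_1$, where $G_1=(1-\Delta)^{d+1}G$ and $B$ is the Bessel kernel
$$B(u)=c\int_0^\infty e^{-q}q^{d/2}e^{-|u|^2/(4q)}\,dq .$$
Substitute the identity
$$e^{-|u|^2/(4q)}=\int_0^\infty[r-|u|^2]_+\,(4q)^{-2}e^{-r/(4q)}\,dr .$$
This gives $B(u)=\int_0^\infty[r-|u|^2]_+b(r)\,dr$ with $b\ge0$. For $a\ge0$, the moment $\int r^ab(r)\,dr$ is a multiple of $\int e^{-q}q^{d/2+a-1}dq$, and so is finite. Therefore
$$
G(u)=\iint[r-|u-z|^2]_+\,G_1(z)\,b(r)\,dz\,dr. \tag{4}
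$$

Let $0<\delta\le\ell\le1$ and $|\xi|\le C$. Let $p$ be a polynomial of degree at most $m\le K_0$ with bounded coefficients, and set
$$\Psi(t)=\Big(\frac{t'-\xi}{\ell},\ \frac{t_d-p(t')}{\delta}\Big).$$
The polynomial $Q=r-|\Psi(t)-z|^2$ has degree at most $2K_0$. For $|z|\le C$, its coefficients are at most $C(1+r)\delta^{-2}$. A change of variables gives
$$\|[Q]_+\|_{L^2(\mathbb R^d)}=c\,r^{1+d/4}(\delta\ell^{d-1})^{1/2}.$$
By (4) and Step 1, $\omega\cdot(G\circ\Psi)=f_\mu$ for a measure with
$$
\|\mu\|_{\rm mod}\le C(\delta\ell^{d-1})^{1/2},\qquad\|\mu\|_{\rm std}\le C\delta^{-2}. \tag{5}
$$

*Step 3: summing over scales.* Let $\delta_j=2^{-j}$ and $\ell_j=\delta_j^{1/\alpha}$. Choose a smooth, compactly supported $\chi\ge0$ whose integer translates sum to one on $\mathbb R^{d-1}$. Choose a smooth $H$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

For $\xi\in\ell_j\mathbb Z^{d-1}$, put $\chi_{j,\xi}(t')=\chi((t'-\xi)/\ell_j)$. Let $p_\xi$ be the Taylor polynomial of $\tilde\phi$ of degree $m$ at $\xi$. Define
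$$S_j=\tilde h\sum_\xi\chi_{j,\xi}\,H\Big(\frac{t_d-p_\xi(t')}{\delta_j}\Big),\qquad g_j=\omega S_j .$$
Within distance $C\ell_j$ of $\xi$, we have $|p_\xi-\tilde\phi|\le C\delta_j$. Hence $f-g_j$ is bounded and vanishes outside $\{|t_d-\tilde\phi|\le C\delta_j\}$. This gives the error bound. Direct differentiation gives the $H^N$ bound.

The function $S_0$ is itself a profile. For $j\ge1$, the difference $S_j-S_{j-1}$ is a sum of at most $C\ell_j^{-(d-1)}$ nonzero terms
$$\tilde h\,\chi_{j,\xi}\,\chi_{j-1,\xi'}\Big[H\Big(\frac{t_d-p_\xi}{\delta_j}\Big)-H\Big(\frac{t_d-p_{\xi'}}{\delta_{j-1}}\Big)\Big].$$
Use the coordinates $u=\Psi(t)$ defined by $(\xi,p_\xi,\ell_j,\delta_j)$. The bracket becomes $H(u_d)-H\big((u_d+\tilde p(u'))/2\big)$, where
$$\tilde p(u')=\delta_j^{-1}(p_\xi-p_{\xi'})(\xi+\ell_ju').$$
This polynomial is bounded on the unit ball, so its coefficients are bounded. For $|u'|\le C$, the bracket therefore has bounded derivatives and vanishes when $|u_d|$ exceeds a constant. The other factors also have bounded derivatives there, and they vanish for large $|u'|$. Each term is thus a profile composed with $\Psi$.

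Summing (5) over the terms gives modified cost at most $C\delta_j^{1/2}\ell_j^{-(d-1)/2}=C\delta_j^\beta$. The standard cost is at most $C\delta_j^{-2}\ell_j^{-(d-1)}\le C\delta_j^{-d-1}$. ∎

### D. Recovery with Modified Weight Decay

Define
$$
E(\lambda)=\begin{cases}\lambda^{2\alpha/(\alpha+d-1)},&\alpha<d-1,\\ \lambda\log(1/\lambda),&\alpha=d-1,\\ \lambda,&\alpha>d-1.\end{cases}
$$

**Theorem 1.** *Let $d\ge2$, $1\le\alpha\le K_0+1$, $f\in\mathcal E^\alpha$, $K\ge2$ and $W>|\Omega|$. Suppose $C_0\sigma\sqrt{\log K}\le\lambda\le\frac12$, for a suitable $C_0=C_0(d,K_0)$. With probability at least $1-1/K$, the following hold.*

*(a) Every near-minimizer of (1) with modified weight decay satisfies*
$$\|Pf_\theta-f\|^2\le C\big(E(\lambda)+1/K\big).$$

*(b) If $\alpha>d-1$, then (a) holds with $\lambda^{1+c}$ in place of $E(\lambda)$, for some $c=c(d,K_0,\alpha)>0$.*

*(c) If $K\ge\lambda^{-d-2}$ and $\eta=\eta_{\rm mod}+\lambda^{d+1}\eta_{\rm std}$, then minimizers exist, and each satisfies $\|f_\theta-f\|^2\le CE(\lambda)$.*

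*Proof of (a).* Apply Lemma 3 with $L=K$ and $T=4K$. Take $C_0=7C_1$, so that $\nu\le\lambda/4$. Part (iii) gives
$$|\langle\zeta,f_\theta-f_\mu\rangle|\le\tfrac\lambda4\big(R(\theta)+\|\mu\|_{\rm mod}\big).$$
Insert $\mu=\sum_{j\le J}\mu_j$ into (3). Choose $2^{-J}\asymp\lambda^{2\alpha/(\alpha+d-1)}$ if $\beta<0$, and $2^{-J}\asymp\lambda$ otherwise. Then
$$
e^2+\lambda R(\theta)\le C\Big(2^{-J}+\lambda\sum_{j\le J}2^{-j\beta}+\lambda^2\Big)\le CE(\lambda). \tag{6}
$$
Adding (2) proves (a). ∎

*Proof of (c).* The objective is continuous and coercive, so minimizers exist. The additional term in (3) is at most $C\lambda^{d+2}2^{J(d+1)}\le C\lambda$, so (6) still holds. Consequently
$$\sum_i|a_i|\|\tau_i\|\le\lambda^{-d-1}R(\theta)\le CKE(\lambda).$$
Lemma 2(a) gives $\|(I-P)f_\theta\|\le CK^{-1/2}E(\lambda)$. Combine this with (2) and (6). ∎

For (b), the idea is to blur the trained network. Blurring never increases the cost of a unit, and it halves the cost of very thin units. This saving pays for their response to noise.

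*Proof of (b).* By (a), we may assume that $\lambda$ is small and $K\ge1/\lambda$. By (6), $R(\theta)\le C$. Define
$$\mathcal R(g)=\inf\{\|\mu\|_{\rm mod}:Pf_\mu=Pg\}.$$
This is a translation-invariant seminorm. Lemma 2(b) gives $\mathcal R(g)\le C\|Pg\|_{H^s}$, so $\mathcal R$ is continuous on $L^2$.

Let $F_M\in\mathcal T_M$ be the product Fejér kernel. It is a probability density, so $\mathcal R(F_M*g)\le\mathcal R(g)$. We choose integers $M\le L\le K$ below.

*Step 1: blurring the image.* Since $\beta>0$, Lemma 4 gives $\mathcal R(f-g_J)\le C2^{-J\beta}$. Also $|1-\hat F_M[k]|\le C|k|/M$ and $N\ge s+1$. Taking $2^J\asymp M^{1/(2N)}$, we obtain
$$
\mathcal R(f-F_M*f)\le C2^{-J\beta}+CM^{-1}2^{JN}\le CM^{-c_1},\qquad c_1=\frac{\beta}{2N}. \tag{7}
$$

*Step 2: blurring thin units.* Call $\tau$ *thin* if $\eta_{\rm mod}(\tau)\le\|\tau\|/L$. We claim that thin units $u=[\tau]_+$ satisfy
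$$
\|u\|_{L^1}\le CL^{-c_2}\eta_{\rm mod}(\tau),\qquad c_2=c_2(d,K_0)>0. \tag{8}
$$

Normalize so that $\|\tau\|=1$. Then $u$ is $C$-Lipschitz and $\|u\|_{L^1}=\hat u[0]\le1/L$. Hence $\|u\|_\infty\le CL^{-1/(d+1)}$. It follows that $|\tau|\le CL^{-1/(d+1)}$ on the $1/K$-neighborhood $U$ of $\{\tau>0\}$.

The multivariate Turán inequality [21] gives $\|\tau\|_\infty\le(C/|U|)^{2dK_0}\sup_U|\tau|$. Thus $|U|\le CL^{-2c_2}$ for some $c_2>0$. The kernel $F_K$ has mass at least $c$ within distance $1/K$ of the origin, so
$$c\|u\|_{L^1}\le\int_UF_K*u\le|U|^{1/2}\|F_K*u\|\le|U|^{1/2}\eta_{\rm mod}(\tau).$$
This proves (8).

Now put $L=M^p$, where $p$ is a fixed positive integer with $pc_2>s+d/2$. For large $M$, every thin unit satisfies
$$\mathcal R(F_M*u)\le CM^s\|F_M\|\,\|u\|_{L^1}\le CM^{s+d/2}\|u\|_{L^1}\le\tfrac12\eta_{\rm mod}(\tau).$$

Let $R_{\rm thin}$ be the sum of $|a_i|\eta_{\rm mod}(\tau_i)$ over the thin units of $\theta$. Decompose
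$$f=(f-F_M*f)+F_M*(f-f_\theta)+F_M*f_\theta.$$
Using (7), we find
$$
\mathcal R(f)\le CM^{-c_1}+CM^se+R(\theta)-\tfrac12R_{\rm thin}. \tag{9}
$$

*Step 3: the noise.* Apply Lemma 3 also at this $L$, with $T=4K$, and put $\zeta'=(I-P_L)\zeta$.

For a thin unit, part (iii) at the cutoffs $K$ and $L$ gives $|\langle\zeta',[\tau]_+\rangle|\le\frac\lambda2\eta_{\rm mod}(\tau)$. For any other unit, part (ii) gives the bound $\lambda L^{-1/2}\eta_{\rm mod}(\tau)$. By (2), we also have $|\langle\zeta',f\rangle|\le C\lambda L^{-1/2}$, except with probability $1/(4K)$.

The total failure probability is at most $3/(4K)$. Using (i) for $P_L\zeta$, we obtain
$$
\langle\zeta,f_\theta-f\rangle\le\lambda L^{d/2}e+\tfrac\lambda2R_{\rm thin}+C\lambda L^{-1/2}. \tag{10}
$$

*Step 4: conclusion.* Taking the infimum in (3) over measures with $Pf_\mu=Pf$ gives
$$\tfrac12e^2\le\lambda\big(\mathcal R(f)-R(\theta)\big)+\langle\zeta,f_\theta-f\rangle+\lambda^2.$$
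Insert (9) and (10). The terms containing $R_{\rm thin}$ cancel, and Young's inequality gives
$$e^2\le C\lambda M^{-c_1}+C\lambda^2L^{d+3}.$$
Choose $M=\lfloor\lambda^{-1/(2p(d+3))}\rfloor$. Then $L^{d+3}\le\lambda^{-1/2}$, so $L\le K$ and $e^2\le C\lambda^{1+c}$. Adding (2) finishes the proof. ∎

For $d-1<\alpha\le K_0+1$, Lemma 4 also gives $\mathcal R(f)\le C$. Thus the modified cost of fitting noiseless samples exactly stays bounded as $K\to\infty$, even when $f$ is discontinuous.

### E. Limits of Standard Weight Decay

Here $\eta=\eta_{\rm std}$, so minimizers exist. We allow standard weight decay the better of its two outputs:
$$\operatorname{err}(\theta)=\min\{\|f_\theta-f\|^2,\ \|Pf_\theta-f\|^2\}\ge e^2.$$
The symbols $\lesssim$ and $\gtrsim$ hide constants and fixed powers of $\log(1/\sigma)$. The term $o(1)$ tends to zero with $\sigma$, uniformly in $K$.

The next lemma says that an accurate minimizer cannot be expensive. The one after it says that resolving an edge must be expensive.

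**Lemma 5.** *Fix $\kappa\in(0,1)$ and put $\rho=\sigma^\kappa$. Suppose $\|f-f_\mu\|^2\le\rho$. For each $K$, with probability $1-o(1)$, every minimizer of (1) with $e^2\le\rho$, for any $\lambda>0$ and $W>|\Omega|$, satisfies*
$$R(\theta)\lesssim\|\mu\|_{\rm std}+\rho^{1+3/(2d)}\sigma^{-1-3/d}.$$

*Proof.* Let $L=\lceil(4\rho/\sigma^2)^{1/d}\rceil$ and $L'=\lceil L\log(1/\sigma)\rceil$. The last term of the claimed bound is comparable to $L^s\sqrt\rho$. Note that $\|P(f_\theta-f_\mu)\|\le2\sqrt\rho$.

Suppose first that $K\le L'$. Represent $P(f_\theta-f_\mu)$ by Lemma 2(b), and add the resulting measure to $\mu$. The sum has the same samples as $f_\theta$. Lemma 1 and minimality give $R(\theta)\le\|\mu\|_{\rm std}+C(L')^s\sqrt\rho$, as required.

Now suppose $K>L'$. With probability $1-o(1)$, Lemma 3 holds at $L'$ with $T=\sigma^{-2}$, and also
$$\|P_L\zeta\|\ge\sigma L^{d/2}\ge2\sqrt\rho.$$

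Let $z=\zeta+P(f-f_\theta)$ be the residual. By Lemma 1, $\mu_\theta$ minimizes the objective over all measures and has cost $R(\theta)$. Perturbing it by a point mass, and by a rescaling, gives
$$\|z\|_*\le\lambda,\qquad\langle z,f_\theta\rangle=\lambda R(\theta).$$
Apply Lemma 2(b) to $P_Lz$ to get $\|P_Lz\|^2=\langle z,P_Lz\rangle\le C\lambda L^s\|P_Lz\|$. Since $\|P_Lz\|\ge\sqrt\rho$, we conclude that
$$
\lambda\ge c\sqrt\rho\,L^{-s}\ge c\,\sigma L^{-3/2}. \tag{11}
$$

For small $\sigma$, Lemma 3 now gives $\|(I-P_{L'})\zeta\|_*\le\lambda/2$ and $\|P_{L'}\zeta\|\lesssim\sqrt\rho$. Moreover,
$$
\begin{aligned}
\lambda\big(R(\theta)-\|\mu\|_{\rm std}\big)&\le\langle z,f_\theta-f_\mu\rangle\\
&\le2\sqrt\rho\,\big(\sqrt\rho+\|P_{L'}\zeta\|\big)+\tfrac\lambda2\big(R(\theta)+\|\mu\|_{\rm std}\big).
\end{aligned}
$$
Thus $R(\theta)\lesssim\|\mu\|_{\rm std}+\rho/\lambda$, and (11) finishes the proof. ∎

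**Lemma 6.** *Let $0<\delta\le1$. Suppose $\langle v,f\rangle\ge c\delta$, $\|v\|^2\le C\delta$ and $\|v\|_*\le B\le\frac12$. There is $c'>0$ such that, for every $K$ and $\theta$,*
$$\operatorname{err}(\theta)\le c'\delta\quad\Longrightarrow\quad R(\theta)\ge\frac{c'\delta}{B\log^d(1/B)}.$$

*Proof.* By Cauchy–Schwarz, one of $\langle v,f_\theta\rangle$ and $\langle Pv,f_\theta\rangle$ is at least $c\delta/2$. It therefore suffices to show $\|Pv\|_*\le CB\log^d(1/B)$.

If $K\le1/B$, use the translation invariance of $\|\cdot\|_*$ and the bound $C\log^d(K+1)$ on the $L^1$ norm of the Dirichlet kernel. If $K>1/B$, Lemma 2(a) gives $\|Pv\|_*\le B+CK^{-3/2}\|v\|\le CB$. ∎

Define
$$\kappa_\alpha=\frac{2d+6}{4d+3+d^2/\alpha},\qquad\kappa_\infty=\frac{2d+6}{4d+3}<1.$$
Part (b) of the next theorem concerns images with bandlimited edges [22], whose edge set is matched exactly by a single unit.

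**Theorem 2.** *Let $d\ge2$ and $K_0\ge1$.*

*(a) Let $\alpha\ge1$ and $\kappa>\kappa_\alpha$, and let $A$ be sufficiently large in terms of $d$ and $\alpha$. For every small $\sigma$, there is a binary image $f\in\mathcal E^\alpha$ with the following property. For each $K$, with probability $1-o(1)$, every minimizer of (1) with standard weight decay, for any $\lambda>0$ and $W>|\Omega|$, has $\operatorname{err}(\theta)\ge\sigma^\kappa$.*

*(b) For $\kappa>\kappa_\infty$, the same property holds for every fixed image $f=1_{\{\tau_0>0\}}$, where $\tau_0\in\mathcal T_{K_0}$ has a nonempty zero set on which $\nabla\tau_0\ne0$.*

*Proof.* Put $q=d/(2\alpha)$ in (a) and $q=0$ in (b). In (b), constants may depend on $\tau_0$. In both cases the threshold exponent is
$$\kappa_*=\frac{1+3/d}{2+q+3/(2d)}.$$
Choose $\kappa_*<\kappa'<\kappa''<\min(\kappa,1)$. Let $\rho=\sigma^{\kappa'}$ and $\delta\asymp\sigma^{\kappa''}$. We first construct a function $v$ satisfying Lemma 6 with $B\lesssim\delta^{2+q}$.

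*Test function for (b).* Let $z$ have length $\delta$ and be normal to the zero set at a fixed point. Put $g=f(\cdot+z)-f$. This function takes values in $\{0,\pm1\}$. Since the zero set is a smooth compact hypersurface, $S=\{g\ne0\}$ has measure comparable to $\delta$.

Take $v=g(\cdot-z)-g$, so that $\langle v,u\rangle=\langle g,u(\cdot+z)-u\rangle$ for every $u$. Then $\langle v,f\rangle=|S|$ and $\|v\|^2\le4|S|$. Units with $\|\tau\|\le1$ are $C$-Lipschitz, so $\|v\|_*\le C\delta^2$.

*Image and test function for (a).* Choose an integer $n$ so that $\ell=1/n$ and $\delta=\ell^\alpha$ have the required order. Fix a nonzero $b\in C_c^\infty((0,1)^{d-1})$ with $|\partial_1b|\le1$. Fix $\vartheta\in C_c^\infty((-2,2))$ with $\vartheta(t)=t$ on $[-1,1]$.

For signs $\epsilon_i$ indexed by $i\in\{0,\dots,n-1\}^{d-1}$, define on $[0,1)^{d-1}\times[-\frac12,\frac12)$
$$
\phi(x')=\delta\sum_i\epsilon_i(\partial_1b)(nx'-i),\qquad f=1\{\phi(x')<x_d<\tfrac12\}. \tag{12}
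$$
Then $\|\phi\|_{C^\alpha}\le C(d,\alpha)$, so $f\in\mathcal E^\alpha$. Put
$$\Phi_i(x)=\delta\ell\,b(nx'-i)\,\vartheta(x_d/\delta),\qquad v=-\sum_i\epsilon_i\,\partial_1\partial_d\Phi_i .$$
The $\Phi_i$ have disjoint supports in $\{|x_d|\le2\delta\}$, so $\|v\|^2\le C\delta$. Integrating in $x_d$ gives
$$\langle v,f\rangle=\sum_i\epsilon_i\int(\partial_1\Phi_i)(x',\phi(x'))\,dx'=\delta\int(\partial_1b)^2 .$$

For $\|\tau\|\le1$, let
$$t_i=\langle\partial_1\partial_d\Phi_i,[\tau]_+\rangle=-\langle\partial_1\Phi_i,\partial_d[\tau]_+\rangle.$$
Integrate by parts along the circles in direction $x_1$, using Lemma 2(a) and $\|\Phi_i\|_\infty\le C\delta\ell$. The circles meeting one support form a set of measure at most $4\delta\ell^{d-2}$. Those meeting any support form a set of measure at most $4\delta$. Therefore
$$\max_i|t_i|\le C\delta^2\ell^{d-1},\qquad\sum_i|t_i|\le C\delta^2\ell,$$
and hence $\sum_it_i^2\le C\delta^4\ell^d=C\delta^{4+2q}$.

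Choose the signs at random. Apply Hoeffding's inequality on a $\delta^{2+q}$-net of the unit ball of $\mathcal T_{K_0}$, which has at most $\delta^{-C}$ points. Since $\tau\mapsto\langle v,[\tau]_+\rangle$ is $C$-Lipschitz, some choice of signs gives
$$\|v\|_*\le C\delta^{2+q}\sqrt{\log(1/\delta)}.$$
Fix this choice, which does not depend on $K$.

*Conclusion.* In case (a), put $\tau_0=\sin2\pi x_d$, so that $\|f-1_{\{\tau_0>0\}}\|^2\le\delta$. In both cases, for a small constant $c$, the ramp
$$
f_\mu=\frac{[\tau_0+c\rho]_+-[\tau_0]_+}{c\rho} \tag{13}
$$
satisfies $\|f-f_\mu\|^2\le\rho$ and $\|\mu\|_{\rm std}\le C/\rho$.

Suppose that a minimizer has $\operatorname{err}(\theta)<\sigma^\kappa$ on the event of Lemma 5. Lemmas 5 and 6 give
$$\delta^{-1-q}\lesssim R(\theta)\lesssim\rho^{-1}+\rho^{1+3/(2d)}\sigma^{-1-3/d}\le2\rho^{-1-q},$$
where the last step uses $\kappa'>\kappa_*$. This is impossible for small $\sigma$, because $\rho/\delta$ grows like a power of $1/\sigma$. ∎

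## IV. Comparison of Rates

### A. The Minimax Benchmark

The classical lower bound of order $\sigma^{2\alpha/(\alpha+d-1)}$ [3] holds on $\mathcal E^\alpha$ for large $A$. Indeed, the squared distance between two images in (12) is a constant times $\delta\ell^{d-1}$ times the Hamming distance of their signs. Take $\delta\ell^{d-1}\asymp\sigma^2$. By Assouad's lemma, every estimator has squared error at least $c\delta$ on some member of the family, with probability bounded away from zero.

Now take $K=\lceil\sigma^{-2}\rceil$ and $\lambda=C_0\sigma\sqrt{\log K}$. Theorem 1(a) matches the lower bound up to logarithms for every $1\le\alpha\le\min(d-1,K_0+1)$. If $\alpha$ is known, $K\asymp\sigma^{-2\alpha/(\alpha+d-1)}$ already suffices. With $K=\lceil\sigma^{-d-2}\rceil$, Theorem 1(c) gives the same rate for the whole network.

In contrast, $\kappa_\alpha<1$ and $\kappa_\alpha<2\alpha/(\alpha+d-1)$, the latter being equivalent to $2d-3<3d\alpha$. The two penalties are therefore polynomially separated for all $d\ge2$ and $1\le\alpha\le K_0+1$.

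Table I lists the exponent of $\sigma$ in the worst-case squared error, ignoring logarithms. Larger is better. Every row holds for every $K_0\ge1$.

**Table I**

| $d$ | $\alpha$ | Minimax | Modified weight decay | Standard weight decay |
|---|---|---|---|---|
| 2 | 1 | $1$ | $1$ | $2/3$ |
| 2 | 2 | $4/3$ | $>1$ | $\le10/13$ |
| 3 | 1 | $2/3$ | $2/3$ | $1/2$ |
| 3 | 2 | $1$ | $1$ | $\le8/13$ |

The separation also holds for individual images. For each image in Theorem 2(b), modified weight decay has exponent greater than $1$ in the plane and at least $1$ in three dimensions. Standard weight decay has exponents $10/11$ and $4/5$, respectively.

### B. Sharpness for Standard Weight Decay

The exponents $\kappa_\infty$ and $\kappa_1=2/(d+1)$ in Theorem 2 are exact. Take $K=T=\lceil1/\sigma\rceil$ in Lemma 3, and set $\lambda=2\nu L^{-3/2}$. Splitting the noise in (3) at frequency $L$ gives
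$$e^2\lesssim\sigma^2L^d+\|f-f_\mu\|^2+\sigma L^{-3/2}\|\mu\|_{\rm std}.$$

For a bandlimited edge, use (13) with $\rho=\sigma^{\kappa_\infty}$ and $L\asymp(\rho/\sigma^2)^{1/d}$. All three terms are $O(\rho)$.

For $\alpha=1$, use $f_\mu=P_Lf$. By (2) and Lemma 2(b), its cost is at most $CL^{(d+2)/2}$. With $L\asymp\sigma^{-2/(d+1)}$, all three terms are $O(\sigma^{2/(d+1)})$.

In both cases the truncation error $C/K$ is smaller. The rate $\sigma^{2/(d+1)}$ is also attained by discarding the samples above frequency $L$ and zero-filling. On Lipschitz edges, optimally tuned standard weight decay therefore has the same worst-case exponent as this linear method.

## V. Conclusion

For wide shallow INRs trained to global optimality, the choice of weighting function changes the rate at which images with edges are recovered from noisy Fourier samples. With modified weight decay, the low-pass part of the network is minimax optimal up to logarithms for $1\le\alpha\le\min(d-1,K_0+1)$. This range includes volumes with $C^2$ interfaces. Standard weight decay is polynomially worse in the worst case under every tuning.

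Several questions remain. For $\alpha>d-1$ we have not determined the exact exponent of modified weight decay. In particular, we do not know whether it reaches the curvelet exponent $4/3$ for planar $C^2$ edges. Our control of the frequencies above the cutoff needs the small additional penalty in Theorem 1(c). We have also not tracked the dependence of the constants on $K_0$, or shown that gradient methods find near-minimizers.
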